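# Training Rankers via the Average Precision Hinge Loss: An Exact Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankers are often trained for average precision (AP) by minimizing a structured hinge loss. In one experiment of Song et al. (2016), this method scores 0.0 on every class once 20% of the labels are flipped. We ask whether the objective itself can fail so completely, given unlimited data, unrestricted scores and exact optimization. With clean labels it cannot: its minimizers always attain a quarter of the optimal AP. With labels flipped at rate $\rho$, we find an exact threshold $B(\rho)$. Problems whose optimal AP approaches $B(\rho)$ from below can be learned with AP arbitrarily close to zero, and above the threshold this is impossible. The threshold is $0.433$ at 20% noise and equals $1$ for $\rho\ge\sqrt6-2$. It is the area under an explicit critical precision–recall curve.

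## 1 Introduction

Average precision is piecewise constant in the scores of a model, so it is usually optimized through a surrogate. The classical choice is the structured hinge loss of Yue et al. (2007), which we call *hinge-AP*. It is a convex upper bound on the AP loss and can be evaluated in near-linear time (Mohapatra et al., 2018).

An alternative is direct loss minimization (McAllester et al., 2010), which Song et al. (2016) extended to deep networks. On their object detection task, hinge-AP and direct loss minimization reach a mean AP of 47.6 and 48.5 with clean labels. With 20% label noise the figures are 0.0 and 40.3. Song et al. suggest that noise loosens the hinge bound, and that the hinge update relies more heavily on the given labels.

Existing theory does not decide whether the objective can cause such a failure. No convex score-based surrogate is calibrated for AP when the labels in a list may be dependent (Calauzènes et al., 2012), and Struminsky et al. (2018) quantify this for a quadratic surrogate. On one long list of independent examples, however, cross-entropy already gives the optimal ranking. Structured hinge losses are rarely consistent (Nowak-Vila et al., 2022; Fei and Luo, 2026). Closest to our setting, the pairwise hinge loss is inconsistent for the area under the ROC curve and creates ties (Gao and Zhou, 2015; Uematsu and Lee, 2017). These results do not bound the AP lost by hinge-AP. Under label noise, Long and Servedio (2010) defeat convex losses over a restricted linear class, and Haddad (2022) identifies ranking losses that tolerate noise.

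In this paper we analyze the minimizers of hinge-AP over all scoring functions. We prove a distribution-free guarantee for clean labels, and we find the exact point at which label noise destroys it.

## 2 Hinge Loss Minimization for Average Precision

In this section we describe the setting and state our main result.

A *problem* consists of a finite input set $\mathcal X$ of any size, a distribution $m$ with full support, and probabilities $\eta(x)$ that an example with input $x$ is positive. Its prevalence is $\alpha=\sum_x m(x)\eta(x)\in(0,1)$. A *selection* is a function $S:\mathcal X\to[0,1]$, and sets are a special case. Its mass, recall and precision are
$$m(S)=\sum_x S(x)m(x),\qquad R(S)=\frac1\alpha\sum_x S(x)m(x)\eta(x),\qquad p(S)=\frac{\alpha R(S)}{m(S)}.$$

A scoring function induces a *ranking* of $\mathcal X$. We describe it by its *top sets* $\emptyset=T_0\subsetneq\dots\subsetneq T_K=\mathcal X$, where each *level* $T_l\setminus T_{l-1}$ collects the inputs that share a score. Ties are broken at random. The mass $G(t)$ of positives in the top fraction $t$ therefore interpolates the points $(m(T_l),\alpha R(T_l))$ linearly. The AP of the ranking is
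$$\mathrm{AP}=\frac1\alpha\int_0^1\frac{G(t)}{t}G'(t)\,dt=\frac\alpha2+\frac1{2\alpha}\int_0^1\Big(\frac{G(t)}t\Big)^2dt,\tag{1}$$
where we integrated by parts. Sorting by $\eta$ gives a concave curve $G^*\ge G$ and the optimal value $\mathrm{AP}^*$. Both values refer to clean labels.

For training we draw $n$ independent examples and flip each label with probability $\rho\in[0,1/2)$. Let $\mathcal P$ and $\mathcal N$ be the observed positives and negatives, of sizes $P$ and $N$. For an ordering $\hat y$ of the list, let $\hat y_{ij}=1$ if $i$ precedes $j$ and $\hat y_{ij}=-1$ otherwise. Hinge-AP minimizes
$$H(\phi)=\max_{\hat y}\big[L_{\rm AP}(y,\hat y)+F(\hat y)\big]-F(y),\qquad F(\hat y)=\frac1{PN}\sum_{i\in\mathcal P,\,j\in\mathcal N}\hat y_{ij}\big(\phi(x_i)-\phi(x_j)\big).\tag{2}$$
Here $y$ puts $\mathcal P$ first, and $L_{\rm AP}$ is one minus the AP of $\hat y$ on the observed labels. We minimize over all $\phi:\mathcal X\to\mathbb R$. A minimizer exists because $H$ is polyhedral and nonnegative.

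A *hinge ranking* is a ranking induced by a minimizer of $H$ for infinitely many $n$, along some sequence of lists whose frequencies converge to the training distribution. There are finitely many rankings. So almost surely, for all large $n$, every minimizer induces a hinge ranking.

For $0<\rho<1/2$ and $p\in(0,1]$, put $c=\rho(1-\rho)/(1-2\rho)$ and $q=\min\{3,\,1-\rho+c/p\}$. The *critical curve* and its area are
$$r_\rho(p)=\frac{27\,(q-1)^2}{4\,q^3},\qquad B(\rho)=\int_0^1r_\rho(p)\,dp.\tag{3}$$

**Theorem 1 (Breakdown Theorem).**

1. *If $\rho=0$, every hinge ranking of every problem has $\mathrm{AP}\ge\mathrm{AP}^*/4$.*
2. *If $0<\rho<1/2$ and $A>B(\rho)$, there is $\delta>0$ such that every hinge ranking of every problem with $\mathrm{AP}^*\ge A$ has $\mathrm{AP}\ge\delta$.*
3. *If $0<\rho<1/2$ and $A<B(\rho)$, then for every $\delta>0$ there is a problem with $\mathrm{AP}^*\ge A$ all of whose hinge rankings have $\mathrm{AP}\le\delta$.*

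*Proof.* See Sections B and F of the supplementary material. ∎

Part 1 shows the benefit of building AP into the hinge loss. The classification hinge loss has no such guarantee, because its minimizer is constant whenever $0<\eta<1/2$ everywhere.

The failure in part 3 belongs to the surrogate. Flipping labels replaces $\eta$ by $\rho+(1-2\rho)\eta$, which has the same order. Minimizing the population cross-entropy on the noisy labels therefore gives $\mathrm{AP}^*$. By (1), so does minimizing the population task loss on the noisy labels, which is the aim of direct loss minimization. Reweighting $L_{\rm AP}$ in (2) by a constant does not help, since this only rescales the minimizers.

## 3 Hinge Loss Minimization for Rare Positives

To prove Theorem 1 we need to know what hinge-AP learns. We first give optimality conditions that hold for every problem, and then solve them when positives are rare.

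Write $\phi=\frac{P}{2N}s$. Let $a_1\ge\dots\ge a_P$ and $b_1\ge\dots\ge b_N$ be the values of $s$ on $\mathcal P$ and $\mathcal N$.

**Observation 1 (Yue et al., 2007).** *The maximum in (2) is attained by interleaving the two sorted lists, and the number $h_j$ of positives above the $j$-th negative can be optimized separately for each $j$. In our notation,*
$$N^2H=\mathrm{const}-\sum_{i,j}(a_i-b_j)+\sum_{j}\max_{0\le h_j\le P}\sum_{i\le h_j}(a_i-b_j-\kappa_{ij}),\qquad\kappa_{ij}=\frac{N^2\,i}{P\,(i+j-1)(i+j)}.\tag{4}$$

A hinge update pushes each positive up in proportion to the number of negatives above it in the loss-augmented ordering. It pushes each negative down in proportion to the number of positives below it. At a minimizer these forces balance.

Let $\mu$ and $\nu$ be the distributions of the input given an observed positive and an observed negative label. In the next lemma, $V(u)$ is the limiting fraction of negatives placed above the positive at quantile $u$. Similarly, $h(v)$ is the limiting fraction of positives placed above the negative at quantile $v$.

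**Lemma 1.** *For every hinge ranking there are nondecreasing $V,h:(0,1]\to[0,1]$ such that every selection $S$ satisfies*
$$\int_0^{\mu(S)}V\ \le\ \int_0^{\nu(S)}(1-h),\tag{5}$$
*with equality for top sets. For each $l$, we have $h\le\mu(T_{l-1})$ on $(0,\nu(T_l))$, and $V(u)/\sqrt u$ is nonincreasing on $(\mu(T_{l-1}),\mu(T_l))$. Moreover $V=1$ on $(\mu(T_{K-1}),1)$.*

The square root points to the cause of the collapse. The precision $i/(i+j)$ at a leading positive is nearly zero after a short demotion. Loss-augmented inference gains little by demoting it further, so it receives a weak upward push. A flipped example with the same input is placed above almost all positives and receives the full downward push. A small group of excellent inputs is thus pushed back into a tie with the much larger group below it.

To make this precise, define for $d\ge0$
$$z(S)=c\,\frac{m(S)}\alpha+(1-\rho)R(S),\qquad\psi_d(z)=\int_0^1\min\{z,dv^2\}\,dv=\int_0^z\Big(1-\sqrt{w/d}\Big)_+dw.\tag{6}$$
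We read $w/0$ as $\infty$. Thus $\psi_d(z)=z-\frac23z^{3/2}/\sqrt d$ for $z<d$, and $\psi_d(z)=d/3$ for $z\ge d$.

Fix $0<\rho<1/2$, a sequence of problems, and any hinge ranking of each. Call the sequence *localized* if there are sets $S^\circ$ with $m(S^\circ)\to0$ and $R(S^\circ)\to1$. This describes detection, where nearly all candidates are obvious background. An *operating point* is a subsequential limit $(p,r)\in(0,1]^2$ of the precision and recall of selections.

**Theorem 2.** *For a localized sequence, the last level has mass $1-o(1)$. Up to a uniform $o(1)$ error, every top set other than $\mathcal X$ maximizes*
$$R(S)-\psi_d(z(S))$$
*over all selections, for some $d$ bounded in terms of $\rho$. Conversely, for every $d\ge0$ some top set is such a maximizer.*

**Theorem 3.**

1. *If $\mathrm{AP}\to0$, every operating point satisfies $r\le r_\rho(p)$.*
2. *If the sequence is localized and every operating point satisfies $r<r_\rho(p)$, then $\mathrm{AP}\to0$.*

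The proofs are in the supplementary material. A single operating point above the critical curve prevents collapse, while a localized precision–recall curve strictly below it is lost entirely.

## 4 Numerical Evaluation

We now evaluate our formulas. We ran no training experiments.

The threshold equals $1$ exactly when $1-\rho+c\ge3$, that is, when $\rho\ge\sqrt6-2\approx0.449$. For smaller $\rho$, substituting $w=\rho+(1-2\rho)p$ in (3) gives
$$B(\rho)=\frac c{2+\rho}+\frac{27\rho^2}{4(1-\rho)^3(1-2\rho)}\left[w-(2+\rho)\ln w-\frac{1+2\rho}w+\frac\rho{2w^2}\right]_{w=3\rho/(2+\rho)}^{w=1-\rho}.$$

| noise level $\rho$ | 10% | 20% | 30% | 40% | 45% |
|---|---|---|---|---|---|
| critical recall at precision $1$ | 0.001 | 0.025 | 0.186 | 0.741 | 1 |
| critical recall at precision $1/2$ | 0.074 | 0.316 | 0.708 | 1 | 1 |
| threshold $B(\rho)$ | 0.235 | 0.433 | 0.674 | 0.950 | 1 |

### 4.1 Synthetic data

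**Dataset:** Fix $r\in(0,1)$ and take three inputs. The first has mass $r\alpha$ and $\eta=1$. The second has mass $\sqrt\alpha$ and $\eta=(1-r)\sqrt\alpha$. The third has the remaining mass and $\eta=0$. As $\alpha\to0$, we have $\mathrm{AP}^*\to r$.

**Results:** If $r<r_\rho(1)$, Theorem 3 gives $\mathrm{AP}\to0$. If $r>r_\rho(1)$, it shows that AP stays bounded away from zero. By Lemma 3 of the supplement, the first input must then be alone on top, so $\mathrm{AP}\to r$. At 40% noise, hinge-AP is therefore asymptotically optimal for $r=0.75$ and has vanishing AP for $r=0.74$.

### 4.2 Object detection task

With clean labels, Song et al. (2016) report per-class AP between 25.6 and 65.1 for direct loss minimization. On that scale our threshold at 20% noise is 43.3. The objective alone can thus erase problems of realistic quality, but this mechanism does not account for zeros on the easier classes. Their experiment also involves mini-batches and a finite network, so we do not claim to have identified the cause of that particular result.

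## 5 Conclusion

We have shown that hinge-AP is a constant-factor approximation with clean labels, and that under label noise it breaks down along an explicit precision–recall curve. We have not determined the best constant in the first statement. Our results take the training list to infinity before letting the prevalence vanish, and the corresponding threshold for mini-batches of fixed size remains open.

# Supplementary Material

## A Proofs of Observation 1 and Lemma 1

**Maximizing orderings.** In any ordering, give each positive the number of negatives above it, and each negative the number of positives above it. These counts determine $F$ as a linear function of the scores. Exchanging two examples with the same label preserves $L_{\rm AP}$, and it strictly increases $F$ if the one with the higher score had the larger count. So every maximizing ordering can be sorted within each label without changing any example's count.

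Start with all negatives first. Moving the $i$-th positive from just below to just above the $j$-th negative raises $F$ by $(a_i-b_j)/N^2$. It lowers $L_{\rm AP}$ by
$$\frac1P\Big(\frac i{i+j-1}-\frac i{i+j}\Big)=\frac{\kappa_{ij}}{N^2}.$$
This gives (4) under the constraint $h_1\le\dots\le h_N$. Since $a_i-b_j-\kappa_{ij}$ is strictly increasing in $j$, any choice of separate maximizers satisfies the constraint. Hence every maximizing ordering has
$$a_{h_j}-b_j\ge\kappa_{h_j,j}\ \ \text{if }h_j\ge1,\qquad a_{h_j+1}-b_j\le\kappa_{h_j+1,j}\ \ \text{if }h_j<P.\tag{7}$$
In particular, a positive precedes a negative only if its score is strictly larger.

**Growth within a level.** Let $J_i=\#\{j:h_j<i\}$ be the number of negatives above the $i$-th positive. We claim that
$$J_{i'}<(J_i+1)\sqrt{i'/i}\qquad\text{if }i<i'\text{ and }a_i=a_{i'}.\tag{8}$$
Suppose not. Put $j=J_i+1$, $j'=J_{i'}$, $k=h_j$ and $k'=h_{j'}+1$. Then $j<j'$ and $i\le k<k'\le i'$. It follows that $j'\ge j\sqrt{k'/k}$ and $j'-1\ge(j-1)\sqrt{k'/k}$. Now
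$$\frac1{\kappa_{kj}}=\frac P{N^2}\Big(\sqrt k+\frac{j-1}{\sqrt k}\Big)\Big(\sqrt k+\frac j{\sqrt k}\Big),$$
so $\kappa_{k'j'}<\kappa_{kj}\le a_k-b_j\le a_{k'}-b_{j'}$. This contradicts (7).

**Balance.** At a minimizer, zero is a convex combination of the gradients of the active affine pieces of $H$. So there is a random maximizing ordering with the following property for each input $x$. The expected sum of $J_i$ over the positives with input $x$ equals the expected sum of $P-h_j$ over the negatives with input $x$.

Sum over a set $S$ that contains $P_S$ positives and $N_S$ negatives. Since $J_i$ and $h_j$ are nondecreasing,
$$\sum_{i\le P_S}\mathbb E J_i\ \le\ \sum_{j\le N_S}(P-\mathbb E h_j).$$
For a top set these are exactly the indices of its examples, so equality holds.

Put $V_n(u)=\mathbb EJ_{\lceil uP\rceil}/N$ and $\bar h_n(v)=\mathbb Eh_{\lceil vN\rceil}/P$, along the sample sizes that produce the given ranking. By Helly's selection theorem, a subsequence converges pointwise to nondecreasing functions $V$ and $h$. Bounded convergence gives (5) for sets. It extends to selections because they are mixtures of sets, the left side is convex in $\mu(S)$, and the right side is concave in $\nu(S)$. The remaining claims follow from (8) and the sentence after (7). ∎

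## B Proof of Theorem 1, part 1

Here $\mu=R$ and $m=\alpha\mu+(1-\alpha)\nu$. Fix consecutive top sets $T\subset T'$. Let $(u_1,v_1,t_1)$ and $(u_2,v_2,t_2)$ be their values of $(\mu,\nu,m)$. Put $\sigma=1-u_1/u_2$, or $\sigma=0$ if $u_2=0$. Then $\sigma\le1-u_1$.

For $\xi\in[0,1]$ let $t=t_1+\xi(t_2-t_1)$. Take a selection $S$ of mass $t$ with $\alpha R(S)=G^*(t)$, and write $u=\mu(S)$ and $v=\nu(S)$. We claim that
$$u-u_1\le u_2\,\sigma^{1/3}\xi^{2/3}.\tag{9}$$
We may assume $u>u_1$. Then $1-h\ge1-u_1>0$ on $(0,v_2)$. Subtracting the equalities for $T$ and $T'$ from (5) gives
$$\int_{u_l}^uV\le\int_{v_l}^v(1-h)\qquad(l=1,2).$$
The case $l=1$ shows that $v\ge v_1$. If $u>u_2$, then $t\le t_2$ forces $v<v_2$, which contradicts the case $l=2$. So $\zeta=(u-u_1)/(u_2-u_1)$ lies in $(0,1]$.

By Lemma 1, $V(w)/\sqrt{w-u_1}$ is nonincreasing on $(u_1,u_2)$. Therefore
$$v-v_1\ \ge\ \int_{u_1}^uV\ \ge\ \zeta^{3/2}\int_{u_1}^{u_2}V\ =\ \zeta^{3/2}\int_{v_1}^{v_2}(1-h)\ \ge\ \sigma\zeta^{3/2}(v_2-v_1).$$
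Also $u-u_1\ge\sigma\zeta^{3/2}(u_2-u_1)$. Combining the two with weights $1-\alpha$ and $\alpha$ gives $\xi\ge\sigma\zeta^{3/2}$. Since $u-u_1=u_2\sigma\zeta$, this proves (9).

Taking $\xi=0$ shows that $G=G^*$ at every knot below $t=1$, and they also agree at $t=1$. So $G$ is concave, and $G(t)/t\ge p(T')$ on $(t_1,t_2)$. By (9) and $t\ge\xi t_2$,
$$0\le\frac{G^*(t)-G(t)}t\le p(T')\big(\sigma^{1/3}\xi^{-1/3}-\sigma\big).$$
Since $\int_0^1(\sigma^{1/3}\xi^{-1/3}-\sigma)^2d\xi=1-(1-\sigma^{2/3})^3\le1$, we obtain
$$\int_{t_1}^{t_2}\Big(\frac{G^*-G}t\Big)^2dt\le(t_2-t_1)\,p(T')^2\le\int_{t_1}^{t_2}\Big(\frac Gt\Big)^2dt.$$
Summing over the levels and using the triangle inequality gives $\|G^*/t\|_2\le2\|G/t\|_2$. By (1), $\mathrm{AP}^*\le4\,\mathrm{AP}$. ∎

## C The scores under label noise

From now on $0<\rho<1/2$, and constants depend only on $\rho$. Let $\pi=\rho+(1-2\rho)\alpha$. Then
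$$\pi\mu=\rho m+(1-2\rho)\alpha R,\qquad(1-\pi)\nu=(1-\rho)m-(1-2\rho)\alpha R.$$
In particular, $m$, $\mu$ and $\nu$ agree up to constant factors. With $\beta=\frac{(1-2\rho)\alpha}{(1-\rho)\pi}$ and $\Lambda=\frac{(1-\rho)^2}{\rho^2}$, we have
$$\mu=\beta R+(1-\beta)\nu,\qquad\mu\le\Lambda\nu,\qquad\mu=\beta z.$$
So (5) can be written as
$$R(S)-\nu(S)+\frac1\beta\int_0^{\nu(S)}h\ \le\ \frac1\beta\int_0^{\mu(S)}(1-V),\tag{10}$$
again with equality for top sets.

Let $v_0=\nu(T_{K-1})$. By Lemma 1, the last level has $\mu$-mass $\int_{v_0}^1(1-h)$. This mass is at least $(1-\beta)(1-v_0)$, so
$$\frac1{1-v_0}\int_{v_0}^1h\le\beta.\tag{11}$$

**Lemma 2.** *There is a constant $C$ such that, for all small enough $\alpha$, every hinge ranking has level scores $C\beta\ge s_1\ge\dots\ge s_K=0$ with the following property. Set $a=s_l$ on $(\mu(T_{l-1}),\mu(T_l))$ and $b=s_l$ on $(\nu(T_{l-1}),\nu(T_l))$. For some $\gamma=1+O(\beta)$,*
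$$(a(u)-b(v))\,v^2>u\ \Longrightarrow\ h(v)\ge u\text{ and }V(u)\le v,\tag{12}$$
$$\gamma\,(a(u)-b(v))\,v^2<u\ \Longrightarrow\ h(v)\le u\text{ and }V(u)\ge v.\tag{13}$$

*Proof.* Work along the subsequence of Section A, and shift each minimizer so that its least score is zero. For $u,v\in(0,1)$ write $i=\lceil uP\rceil$, $j=\lceil vN\rceil$, $a^{(n)}(u)=a_i$ and $b^{(n)}(v)=b_j$.

If $h(v)<u$ or $V(u)>v$, then for large $n$ some maximizing ordering has $h_j<i$. By (7), $a_i-b_j\le\kappa_{h_j+1,j}\le(i/P)/(j/N)^2$. Thus
$$h(v)<u\ \text{ or }\ V(u)>v\quad\Longrightarrow\quad\limsup_n\big(a^{(n)}(u)-b^{(n)}(v)\big)\le u/v^2.\tag{14}$$

We first bound the scores. At $v=(1+v_0)/2$ we have $b^{(n)}(v)=0$ for large $n$, and (11) gives $h(v)\le2\beta$. So (14) gives $\limsup a^{(n)}(3\beta)\le12\beta$. If $\mu(T_1)>3\beta$, this bounds the top score.

Otherwise put $v_*=1/(2\Lambda)$. By Lemma 1, the mean of $V$ on $(0,\mu(T_1))$ is $\nu(T_1)/\mu(T_1)\ge1/\Lambda$. So $V(u)>v_*$ for some $u<\mu(T_1)$. By (14), the top score exceeds $b^{(n)}(v_*)$ by at most $12\Lambda^2\beta+o(1)$. For large $n$, the inputs scoring above $a^{(n)}(3\beta)$ have $\mu$-mass at most $3\beta$. Their $\nu$-mass is then at most $3\beta/(1-\beta)<v_*$, so $b^{(n)}(v_*)\le a^{(n)}(3\beta)$.

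We may therefore take $C=12(1+\Lambda^2)$ and pass to a subsequence on which the scores converge. Then (12) is the contrapositive of (14).

For (13), suppose that for infinitely many $n$ some maximizing ordering has $k=h_j\ge i$. By (7), $\kappa_{kj}\le a_i-b_j\le C\beta+o(1)$. On the other hand $\kappa_{Pj}\ge(N/n)^2\ge\rho^2-o(1)$, and $\kappa_{kj}$ is decreasing in $k$ for $k\ge j$. If $C\beta<\rho^2$, this forces $k\le j$.

It follows that $\kappa_{kj}\ge Nk/(4Pj)$, so $k/j\le4C\beta/\rho+o(1)$. Hence
$$u\le\frac kP\le\kappa_{kj}\frac{(k+j)^2}{N^2}\le(a_i-b_j)\Big(\frac jN\Big)^2\Big(1+\frac kj\Big)^2.$$
In the limit $u\le\gamma(a(u)-b(v))v^2$, with $\gamma=(1+4C\beta/\rho)^2$. Under the hypothesis of (13), all maximizing orderings therefore have $h_j<i$ and $J_i\ge j$ for large $n$. ∎

Since $b\ge0$, (13) gives, outside finitely many points,
$$V(u)\ge\min\Big\{1,\sqrt{u/(\gamma a(u))}\Big\},\qquad h(v)\le\gamma C\beta v^2.\tag{15}$$
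In particular, the left side of (10) is $R(S)+O(\nu(S))$.

## D Proof of Theorem 2

Limits now refer to the sequence of problems. Since $\alpha R(S^\circ)\le m(S^\circ)$, we have $\alpha\to0$ and $\beta\to0$.

Apply (10) to $S^\circ$, and use equality in (5) for $\mathcal X$. This gives
$$1-o(1)\le\frac1\beta\int_0^1(1-V)=\frac1\beta\int_0^1h.$$
By (11), (15) and monotonicity, $h/\beta\le\min\{1,\gamma Cv^2\}$ on $(0,v_0)$. Using (11) again, the right side above is at most $1-\int_0^{v_0}(1-\gamma Cv^2)_+\,dv$. So $v_0\to0$, and the last level has mass $1-o(1)$.

Since $b=0$ on $(v_0,1)$, (12) gives $V(u)\le\max\{v_0,\sqrt{u/a(u)}\}$. Together with (15), this shows that $V(u)$ differs from $\min\{1,\sqrt{u/a(u)}\}$ by a uniform $o(1)$. Both equal $1$ for $u\ge\gamma C\beta$. The right side of (10) is therefore $\Psi(z(S))+o(1)$, where
$$\Psi(z)=\int_0^z\Big(1-\sqrt{w/D(w)}\Big)_+dw,\qquad D(w)=a(\beta w)/\beta.$$

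Every top set $T\ne\mathcal X$ has $\nu(T)\le v_0$, so $R(T)=\Psi(z(T))+o(1)$. For any selection $S$, applying (10) to its restriction to $S^\circ$ gives $R(S)\le\Psi(z(S))+o(1)$.

Suppose that $D\ge d$ below $z(T)$ and $D\le d$ above it. By (6), $\Psi-\psi_d$ is then maximized at $z(T)$. Hence, for all $S$,
$$R(S)-\psi_d(z(S))\le R(T)-\psi_d(z(T))+o(1).$$
Every top set $T\ne\mathcal X$ admits such a $d\in[0,C]$. Every $d\ge0$ admits such a $T$, namely the union of the levels with score above $d\beta$. ∎

## E Proof of Theorem 3

**Lemma 3.** *Every nonempty top set satisfies $\mathrm{AP}\ge R(T)p(T)/2$. If all nonempty top sets satisfy $\min\{R(T),p(T)\}\le\delta<1$, then $\mathrm{AP}\le2\delta+\delta\ln(1/\delta)$.*

*Proof.* For the first claim, restrict the first integral in (1) to $t\le m(T)$ and use $1/t\ge1/m(T)$.

For the second, let $t$ lie between the masses of consecutive top sets $T\subset T'$, with recall $r=G(t)/\alpha>\delta$. Then $p(T')\le\delta$, and linear interpolation gives $G(t)/t\le p(T')+\alpha R(T)/t$. The last term vanishes if $T=\emptyset$. Otherwise it is at most $\min\{p(T),R(T)/r\}\le\delta/r$, because $t\ge m(T)$ and $t\ge\alpha r$. Integrating the precision over $r$ completes the proof. ∎

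We also need the link between (3) and (6). A selection with precision $p$ and recall $r$ has $z=\bar q\,r$, where $\bar q=1-\rho+c/p>1$. As $r$ grows, $\psi_3(\bar qr)/r$ decreases strictly from $\bar q$ to $0$. It equals $1$ at $r=1$ if $\bar q\ge3$, and at $r=27(\bar q-1)^2/(4\bar q^3)$ otherwise. So for $r>0$,
$$\psi_3(\bar qr)-r\ \text{ has the same sign as }\ r_\rho(p)-r.\tag{16}$$

**Part 1.** Since $\mathrm{AP}\ge\alpha/2$, we have $\beta\to0$. Let $T$ be the largest top set with $z(T)\le4$, which may be empty. It differs from $\mathcal X$, because $z(\mathcal X)=1/\beta$.

As $m(T)\le4\alpha/c$, Lemma 3 gives $\mathrm{AP}\ge cR(T)^2/8$. So $R(T)\to0$, and equality in (10) gives
$$\frac1\beta\int_0^{\mu(T)}(1-V)\to0.$$

Let $d\beta$ be the score of the level that follows $T$. Then $a\ge d\beta$ on $(0,4\beta)$, so (12) gives $h(v)\ge\beta\min\{4,dv^2\}$ on $(v_0,1)$. This lower bound is nondecreasing in $v$, so its mean on $(v_0,1)$ is at least its mean $\beta\psi_d(4)$ on $(0,1)$. By (11), $\psi_d(4)\le1$, and hence $d\le3$.

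Thus $a\le3\beta$ beyond $\mu(T)$. By (10) and (15), every selection satisfies
$$R(S)\le\nu(S)+\psi_{3\gamma}(z(S))+o(1).$$
Along selections that converge to an operating point, $\nu(S)=O(\alpha)$. So $r\le\psi_3(\bar qr)$, and (16) gives $r\le r_\rho(p)$.

**Part 2.** Suppose that AP does not tend to zero. By Lemma 3, along a subsequence there are top sets $T$ that converge to an operating point $(p,r)$. They differ from $\mathcal X$, because $p(\mathcal X)=\alpha\to0$. Put $z=\lim z(T)$. The hypothesis and (16) give $r<\psi_3(z)$.

Pass to a subsequence on which the parameters from Theorem 2 converge to some $d$. Comparing $T$ with $\emptyset$ and with $\mathcal X$ gives
$$r-\psi_d(z)\ge0,\qquad r-\psi_d(z)\ge1-d/3.$$
The first inequality forces $d<3$. Then (6) gives $\psi_3(z)-\psi_d(z)\le\int_0^1(3-d)v^2dv=1-d/3$. The second inequality now yields $r\ge\psi_3(z)$, a contradiction. ∎

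## F Proof of Theorem 1, parts 2 and 3

**Part 2.** If the claim fails, there is a sequence of problems and hinge rankings with $\mathrm{AP}^*\ge A$ and $\mathrm{AP}\to0$. Let $r^*(p)$ be the largest recall of a selection with precision at least $p$, or zero if there is none. The area under the optimal precision–recall curve satisfies $\mathrm{AP}^*\le\int_0^1r^*(p)\,dp$.

Since $r_\rho$ is nonincreasing, Theorem 3 gives $\limsup r^*(p)\le r_\rho(p)$ for every $p>0$. The reverse Fatou lemma then gives $A\le B(\rho)$, a contradiction.

**Part 3.** For $t\ge0$, the function $r\mapsto\psi_3(ct+(1-\rho)r)-r$ is strictly decreasing and has a root $\Gamma_0(t)\in[0,1]$. Since $\psi_3$ is concave and nondecreasing, so is $\Gamma_0$. We have $\Gamma_0(0)=0$, and $\Gamma_0(t)=1$ for $t\ge\tau=(2+\rho)/c$.

Put $\Gamma(t)=\min\{t,\Gamma_0(t)\}$, a concave function with slopes in $[0,1]$. By (16), $\Gamma(r/p)\ge r$ holds exactly when $r\le r_\rho(p)$. Hence
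$$\int_0^\tau\frac{\Gamma(t)}t\,\Gamma'(t)\,dt=B(\rho).$$

Let $\Gamma_1$ be $1-\sigma$ times a piecewise linear interpolant of $\Gamma$ on $[0,\tau]$. Take the mesh and $\sigma>0$ so small that the same integral for $\Gamma_1$ exceeds $A$. This is possible by the integration by parts in (1) and bounded convergence.

For small $\alpha$, define a problem with the following inputs:

- for each linear piece of $\Gamma_1$, one input whose mass is $\alpha$ times the length of its interval and whose $\eta$ is its slope;
- one input of mass $\sqrt\alpha$ with $\eta=\sigma\sqrt\alpha$;
- one input with the remaining mass and $\eta=0$.

The prevalence is $\alpha$, and ranking the inputs in this order shows that $\mathrm{AP}^*\ge A$. As $\alpha\to0$ the sequence is localized, with $S^\circ$ the complement of the last input.

A selection of mass $\alpha t$ has recall at most $(1-\sigma)\Gamma(t)+\sigma\sqrt\alpha\,t$. So every operating point satisfies $r<\Gamma_0(r/p)$, which by (16) means $r<r_\rho(p)$. Theorem 3 gives $\mathrm{AP}\to0$ for any choice of hinge rankings, in particular for the best one of each problem. ∎
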